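# How Many Laplacian Spectra Does a Biconnectivity Check Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can test whether it is an articulation point of its network by weakening its own links and examining the Laplacian spectrum. Checking $n$ robots in this way takes up to $n$ spectra. We ask how many are needed when all robots may weaken their links at once. The network is unknown but connected, its link weights lie in a fixed positive interval, and only eigenvalues are observed, each up to a fixed factor. If the perturbations are chosen in advance and may be arbitrarily strong, the answer is $\log_2\log_2 n+(\frac12+o(1))\log_2\log_2\log_2 n$. For tolerance to any fixed number $k\ge2$ of failures it is $\Theta(\log n)$. If the perturbations may depend on earlier spectra, biconnectivity takes exactly three for large $n$. Our constructions use extremely small weights, and we prove that at fixed accuracy this cannot be avoided by any method that locates the articulation points with so few spectra. With inverse-polynomial weights and errors, $O(\log n)$ random perturbations suffice with high probability for networks of bounded degree.

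## I. Introduction

Decentralized control of a robot team relies on a connected communication network. Laplacian eigenvalues are a standard tool for monitoring connectivity, because they reflect the whole network and can be estimated through exchanges between neighbors [3].

A team that must survive the loss of one robot needs a biconnected network. Zareh, Sabattini and Secchi [2] gave a spectral test for this property and built a controller on it [1]. Robot $i$ multiplies the weights $a_{ij}$ of its links by a small $\epsilon$. If the perturbed Laplacian satisfies

$$\lambda_3(\mathcal L^i(\epsilon))>\epsilon\sqrt n\,\Big(\sum_j a_{ij}^2\Big)^{1/2},$$

the robot concludes that it is not an articulation point. Every robot that is not cleared by its immediate neighborhood needs its own perturbed Laplacian. A ring of $n$ robots therefore needs $n$ network-wide eigenvalue estimations.

When the links can be inspected directly, biconnectivity is decided by depth-first search [4] or from a few spanning forests [5], [6]. The closest earlier work to ours is that of Guha, McGregor and Tench [7] and Assadi and Shah [8]. It shows that spanning forests of $O(\log n)$ random induced subgraphs certify biconnectivity with high probability. Articulation points have also been studied under effective resistance queries [9]. We know of no work on the number of spectra required.

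In this paper, all robots weaken their links simultaneously, each by its own factor. We assume weights in a fixed positive interval and eigenvalues known up to a fixed factor. For perturbations fixed in advance and of unrestricted strength, the number of spectra needed turns out to be essentially the order dimension of the complete graph. For example, seven spectra locate all articulation points among 1,422,564 robots. If eigenvalues are known within a factor of two, no seven such perturbations decide biconnectivity for 1,422,621 robots. The proof also gives a biconnectivity certificate made of $O(\log\log n)$ maximum spanning trees, for weightings that do not depend on the graph. We count spectra rather than time or messages, and our lower bounds concern tests that use eigenvalues alone.

Section II fixes notation and recalls the results we use. Section III describes the measurement model and poses the problems. Section IV contains the theorems and their proofs. Section V gives two examples, and Section VI lists open questions.

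## II. Preliminaries

A network is an undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$ with a weight $a_{ij}>0$ on each edge. Its Laplacian $\mathcal L$ is defined by

$$z^T\mathcal Lz=\sum_{\text{edges }ij}a_{ij}(z_i-z_j)^2,$$

and has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$.

A graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected whenever fewer than $\kappa$ nodes are deleted. *Biconnected* means 2-connected. An *articulation point* is a node whose deletion disconnects the graph. We write $\log$ for $\log_2$.

For $n\ge k+2$, a family of linear orders of an $n$-set is *$k$-separating* if, for every pair $\{u,v\}$ and every $k$-set $F$ disjoint from it, some order puts both $u$ and $v$ before all of $F$. Let $N_k(n)$ be the least size of such a family. It is non-decreasing in $n$. The number $N_1(n)$ is called the order dimension of the complete graph $K_n$. Let $h(T)$ be the largest $n$ with $N_1(n)\le T$.

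Besides the standard theorems of Menger, König and Turán [14] and basic eigenvalue perturbation theory, we use the following published results.

**Lemma 1.**

a) *(Hoşten and Morris [11]; see also [10], [12].) For $T\ge3$, $h(T)$ is the number of antichains of subsets of $\{1,\dots,T-1\}$ in which no two members, equal or not, cover the whole set. Moreover,*
$$N_1(n)=\log\log n+(\tfrac12+o(1))\log\log\log n .$$

b) *(Mader; see [14].) A graph of average degree at least $4K$ has a $K$-connected subgraph.*

c) *(Erdős and Szekeres [13], applied $T-1$ times.) Given $T$ linear orders of a set with more than $2^{2^{T-1}}$ elements, there are distinct $u,w,v$ such that $w$ lies between $u$ and $v$ in every order.*

## III. Problem Statement

Fix constants $\alpha\in(0,1]$ and $\rho>1$. Implied constants, and the meaning of "large $n$", may depend on them.

**Assumption 1.** The network is connected and its edge weights lie in $[\alpha,1]$. Apart from the node set, nothing else about it is known.

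The $R$-disk model of [1] has $a_{ij}=e^{-\|p_i-p_j\|^2/(2\sigma)}$ for robots at distance at most $R$. It meets the weight condition with $\alpha=e^{-R^2/(2\sigma)}$.

**Definition 1.** A *link probe* assigns a factor $y_{ij}\in(0,1]$ to every unordered pair of nodes and replaces each weight $a_{ij}$ by $y_{ij}a_{ij}$. A *node probe* is a link probe of the form $y_{ij}=x_ix_j$ with $x\in(0,1]^n$.

The perturbation in [1] is the node probe with $x_i=\epsilon$ and all other entries equal to 1. A general node probe arises when several robots apply that perturbation together.

**Definition 2.** A *reading* of a probe is any list $\hat\lambda_1,\dots,\hat\lambda_n$ with $\lambda_j/\rho\le\hat\lambda_j\le\rho\lambda_j$, where the $\lambda_j$ are the eigenvalues of the perturbed Laplacian.

**Definition 3.** A list of probes *decides* a property if any two networks that have a common reading for every probe in the list agree on that property. We write $T_k(n)$ for the least length of a list of node probes that decides $(k+1)$-connectivity.

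An *adaptive* strategy chooses each probe deterministically from the earlier readings. It must answer correctly for every network and all readings.

**Problem 1.** Find $T_1(n)$, the number of spectra needed for biconnectivity, and its analogue $T_k(n)$ for $k$ failures.

**Problem 2.** Determine how the answer for biconnectivity changes with link probes, with adaptive probes, or with factors that may not be too small.

## IV. Main Contribution

The argument has four steps.

a) We show that one node probe reveals a spanning tree adapted to any prescribed order of the robots.

b) We show that separating families of orders are sufficient and essentially necessary, which solves Problem 1.

c) We treat link probes and adaptive probes.

d) We examine what is possible with moderate factors.

### A. Reading a spanning tree from a spectrum

The connection between eigenvalues at widely separated scales and optimal spanning trees is classical [15], [16]. We need the following explicit form.

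**Lemma 2.** *Let $c_1\le\dots\le c_{n-1}$ be the edge weights of a maximum-weight spanning tree of a connected weighted graph. Then*

$$c_j/n^2\le\lambda_{j+1}\le n\,c_j,\qquad j=1,\dots,n-1 .$$

*Proof.* Delete the $j$ lightest tree edges, leaving $j+1$ components. By maximality of the tree, every edge of the graph between two of these components has weight at most $c_j$. A vector $z$ that is constant on each component therefore satisfies

$$z^T\mathcal Lz\le c_j\sum_{i<l}(z_i-z_l)^2\le nc_j\|z\|^2 .$$

The min-max theorem gives the upper bound.

Now delete only the $j-1$ lightest tree edges, and let $\mathcal L_0$ be the Laplacian of the remaining forest with unit weights. Then $\mathcal L\succeq c_j\mathcal L_0$, and $\mathcal L_0$ has exactly $j$ zero eigenvalues. Each positive eigenvalue of $\mathcal L_0$ has a unit eigenvector that is supported on one component and sums to zero. Two of its entries in that component differ by at least $n^{-1/2}$. The Cauchy–Schwarz inequality along the path between them shows that the eigenvalue is at least $1/n^2$. ∎

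Fix $0<\epsilon<\alpha/(\rho^2n^3)$. Given a linear order of $\mathcal V$, let $r(i)\in\{0,\dots,n-1\}$ be the position of node $i$. The *probe of the order* is

$$x_i=\epsilon^{\,2^{r(i)}}. \tag{1}$$

**Lemma 3.** *Any reading of the probe (1) determines a spanning tree $\mathcal S$ of $\mathcal G$ with the following properties.*

a) *For every edge $uv$ of $\mathcal G$, no node on the path from $u$ to $v$ in $\mathcal S$ comes after both $u$ and $v$.*

b) *$\mathcal S$ joins every node to its earliest neighbor in $\mathcal G$.*

*Proof.* Put $e_{ij}=2^{r(i)}+2^{r(j)}$. The binary expansion of $e_{ij}$ identifies the pair $\{i,j\}$. The perturbed weight of an edge $ij$ lies in $[\alpha\epsilon^{e_{ij}},\epsilon^{e_{ij}}]$. Since $\epsilon<\alpha$, an edge with a smaller exponent is strictly heavier. Let $\mathcal S$ be the unique maximum-weight spanning tree.

By Lemma 2, the positive eigenvalues correspond to the edges of $\mathcal S$, and an edge with exponent $e$ gives a reading in

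$$\big[\alpha\epsilon^e/(\rho n^2),\ \rho n\epsilon^e\big].$$

By the choice of $\epsilon$, these intervals are disjoint for distinct integers $e$. The reading thus determines the exponents, and hence $\mathcal S$.

Every edge on the tree path from $u$ to $v$ is at least as heavy as $uv$. Its exponent is at most $e_{uv}<2^{1+\max\{r(u),r(v)\}}$, which proves a). The heaviest edge at a node belongs to $\mathcal S$ and leads to its earliest neighbor, which proves b). ∎

*Remark 1.* Each robot computes its factor from its own label, and each link needs only the factors of its two ends. The decoding uses no eigenvectors and no knowledge of the weights beyond $\alpha$.

### B. The number of node probes

The next lemma gives a condition under which a link is invisible to a probe.

**Lemma 4.** *Suppose a weighted graph with Laplacian $\mathcal L$ contains $m$ edge-disjoint paths from $u$ to $v$, each with at most $\ell$ edges, all of weight at least $c$. Then the Laplacian $E$ of a single edge $uv$ of weight $c$ satisfies $E\preceq(\ell/m)\mathcal L$. Hence adding this edge multiplies each eigenvalue by a factor in $[1,1+\ell/m]$.*

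*Proof.* By the Cauchy–Schwarz inequality, $c(z_u-z_v)^2$ is at most $\ell$ times the contribution of any one path to $z^T\mathcal Lz$. Sum over the paths and apply the min-max theorem. ∎

If $\ell/m\le\rho-1$, the spectrum without the edge is therefore a valid reading both with and without it.

**Theorem 1.** *Let $k\ge1$, $n\ge k+2$ and $s=\max\{k+1,\lceil4/(\rho-1)\rceil\}$. Under Assumption 1, the following hold.*

a) *There is a list of $N_k(n)$ node probes whose readings yield a spanning subgraph $\mathcal H\subseteq\mathcal G$ such that $\mathcal H-F$ and $\mathcal G-F$ have the same components whenever $|F|\le k$. In particular, $T_k(n)\le N_k(n)$.*

b) *If a list of $T\ge1$ node probes decides $(k+1)$-connectivity and $n-2sT\ge k+2$, then $N_k(n-2sT)\le T$.*

*Proof.* a) Use the probes of a smallest $k$-separating family, and let $\mathcal H$ be the union of the trees given by Lemma 3. Let $uv$ be an edge of $\mathcal G-F$. Enlarge $F$ to a $k$-set avoiding $u$ and $v$. Some order puts this set after both $u$ and $v$, and by Lemma 3a) its tree joins $u$ to $v$ outside $F$. So the ends of every edge of $\mathcal G-F$ are connected in $\mathcal H-F$.

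b) Let the probes be $x^1,\dots,x^T$. For $t=1,\dots,T$ in turn, take the $2s$ nodes with the largest values of $x^t$ among those not yet taken. Put $s$ of them in a set $A_t$ and the others in a set $B_t$. Let $W$ be the set of the $n-2sT$ remaining nodes. For each $t$, order $W$ by non-increasing $x^t$. We claim that these $T$ orders are $k$-separating.

Suppose not. Then $W$ contains a pair $\{u,v\}$ and a disjoint $k$-set $F$ such that, for every $t$, some $w_t\in F$ satisfies

$$x^t_{w_t}\ge\min\{x^t_u,x^t_v\}. \tag{2}$$

Let $A=\bigcup_tA_t$, and let $B$ consist of all nodes outside $A\cup F\cup\{u,v\}$. Construct $\mathcal G^-$ on the chain of groups

$$\{u\},\ A,\ F,\ B,\ \{v\}.$$

Join nodes in the same group with weight 1 and nodes in consecutive groups with weight $\alpha$. Obtain $\mathcal G^+$ by adding the edge $uv$ with weight $\alpha$.

Deleting $F$ disconnects $\mathcal G^-$ but not $\mathcal G^+$. Deleting any other set of at most $k$ nodes leaves a node in each of $A$, $F$ and $B$, so it also leaves $\mathcal G^+$ connected. Thus $\mathcal G^+$ is $(k+1)$-connected and $\mathcal G^-$ is not.

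Fix $t$. The network $\mathcal G^-$ contains $s$ edge-disjoint paths $u,i,w_t,j,v$ with $i\in A_t$ and $j\in B_t$. By construction, $x^t_i,x^t_j\ge\max\{x^t_u,x^t_v\}$. Together with (2), this shows that every edge on these paths has perturbed weight at least $\alpha x^t_ux^t_v$, the perturbed weight of $uv$. Since $4/s\le\rho-1$, Lemma 4 gives the two networks a common reading for probe $t$. This holds for every $t$, a contradiction. ∎

**Corollary 1.** *Let $T\ge3$ and $s=\max\{2,\lceil4/(\rho-1)\rceil\}$. If $3\le n\le h(T)$, some list of $T$ node probes locates all articulation points. If $n>h(T)+2sT$, no list of $T$ node probes decides biconnectivity. Moreover,*

$$T_1(n)=\log\log n+(\tfrac12+o(1))\log\log\log n .$$

*Proof.* The first two claims are Theorem 1 with $k=1$. Since $N_1(n)=o(n)$, the theorem also gives $N_1(\lceil n/2\rceil)\le T_1(n)\le N_1(n)$ for large $n$. Apply Lemma 1a). ∎

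*Remark 2.* Part b) of Theorem 1 holds even if the network is known to come from the planar $R$-disk model, provided robots may share a position. Placing the five groups at the corners of a regular pentagon of side $R$ realizes $\mathcal G^+$. Rotating $v$ slightly about the position of $B$, away from $u$, realizes $\mathcal G^-$.

A second failure raises the number of spectra exponentially. Similar jumps are known for other properties of families of orders [17]. The lower bound below adapts the private-subset argument for cover-free families [18].

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for each fixed $k\ge2$ and all large $n$,*

$$c\,\frac{k^3}{\log k}\,\log n\le T_k(n)\le C\,k^3\log n .$$

*Proof.* By Theorem 1, it suffices to prove such bounds for $N_k(n)$. A random order puts a given pair before a given $k$-set with probability $1/\binom{k+2}2$. A union bound over at most $n^{k+2}$ choices gives the upper bound.

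For the lower bound, take a $k$-separating family of $T$ orders and put $q=\lfloor(k+1)/3\rfloor$. For a set $F_0$ of $q-1$ nodes and distinct $u,v\notin F_0$, let $X_{uv}$ be the set of orders in which $u$ precedes $v$ and $v$ precedes all of $F_0$. For random $F_0,u,v$, its expected size is $T/(q(q+1))$. Fix $F_0$ so that the average of $|X_{uv}|$ is at most $T/q^2$.

Call $(u,v)$ *blocked* if there is a set of at most $q$ nodes, other than $u$ and $v$, such that in every order of $X_{uv}$ one of them precedes $v$. The pairs $(u,v)$ and $(v,u)$ cannot both be blocked. Otherwise $F_0$ and the two blocking sets would form a set of at most $3q-1\le k$ nodes that no order puts after both $u$ and $v$.

So at least half of the ordered pairs are unblocked. By Markov's inequality, at most a quarter have $|X_{uv}|>4T/q^2$. Hence for some $v$ there are at least $(n-q)/4$ nodes $u$ such that $(u,v)$ is unblocked and $|X_{uv}|\le4T/q^2$.

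For each such $u$, split $X_{uv}$ into at most $q$ pieces of size at most $b=\lceil4T/q^3\rceil$. Since $(u,v)$ is unblocked, there is a piece such that $u$ is the only node preceding $v$ in all of its orders. This piece determines $u$. Therefore

$$\frac{n-q}4\le\sum_{i\le b}\binom Ti\le q^{3b}(1+q^{-3})^T\le q^3\exp\Big(\frac{(1+12\ln q)\,T}{q^3}\Big).$$

Taking logarithms completes the proof. ∎

### C. Link probes and adaptive probes

A link probe has $\binom n2$ free factors instead of $n$. We show that this freedom does not change the leading term in Corollary 1. The key is that every link probe still defines an order of the nodes, up to a few exceptional pairs.

**Lemma 5.** *Let $y$ be a link probe and let $1\le\kappa<n$ be an integer. There are a linear order of $\mathcal V$ and a set of at most $7n\sqrt{\kappa n}$ exceptional pairs with the following property. If $uv$ is not exceptional and $w$ lies between $u$ and $v$, then $u,v,w$ belong to a $\kappa$-connected subgraph of $K_n$ whose edges all have factor at least $y_{uv}$.*

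*Proof.* Put $K=\lceil\sqrt{\kappa n}\rceil$. Insert the edges of $K_n$ one at a time in order of non-increasing $y$, and maintain a partition of $\mathcal V$, initially into singletons. After each insertion, as long as some union of two or more parts has at least $K$ nodes and induces a $\kappa$-connected subgraph of the current graph, merge it into one part. Call the non-singleton parts *large*.

Any two parts that ever occur are nested or disjoint, so there is a linear order in which all of them are intervals. Call a pair exceptional if its ends lie in different parts just before its insertion. For any other pair, the part containing it at that moment gives the required subgraph.

It remains to count the exceptional pairs. Just before an insertion no merge is possible, which has three consequences.

- Any $\mu$ singletons span at most $2K\mu$ edges, by Lemma 1b) and $K\ge\kappa$.
- A singleton has fewer than $\kappa$ neighbors in each large part.
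- Two large parts $P,Q$ are not joined by a matching of size $\kappa$. By König's theorem, at most $\kappa(|P|+|Q|)$ edges join them.

Every part formed after an insertion contains both ends of the new edge, since otherwise it could have been formed earlier. The net effect of an insertion is thus at most one new part, a union of $\mu$ singletons and $\beta\le n/K$ large parts. The number of exceptional pairs that become internal to a part at this step is at most

$$1+2K\mu+\kappa\mu n/K+\kappa n\max\{\beta-1,0\}.$$

At the end there is a single part, so every exceptional pair is counted at some step.

Fewer than $n$ steps change the partition, and the values of $\mu$ sum to $n$. Only steps with $\beta=0$ increase the number of large parts, and there are at most $n/K$ of these. The values of $\max\{\beta-1,0\}$ therefore sum to at most $n/K$. The total is at most $n+2Kn+2\kappa n^2/K\le7n\sqrt{\kappa n}$. ∎

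**Theorem 3.** *For large $n$, every list of link probes that decides biconnectivity has length greater than $\log\log n-3$, even if all edge weights are known to equal 1.*

*Proof.* Take link probes $y^1,\dots,y^T$ with $T\le\log\log n-3$. Apply Lemma 5 to each of them with $\kappa=\lceil n^{3/4}\rceil$. There are $O(Tn^{15/8})$ exceptional pairs in all, so by Turán's theorem some set of $\Omega(n^{1/8}/T)$ nodes contains none. For large $n$ its size exceeds $n^{1/16}\ge2^{2^{T-1}}$.

By Lemma 1c), this set contains $u,w,v$ with $w$ between $u$ and $v$ in all $T$ orders. For each $t$, these three nodes lie in a $\kappa$-connected graph $\mathcal C_t$ whose edges have $y^t$-factor at least $y^t_{uv}$.

Put $\ell=\lceil2n/\kappa\rceil+1$ and $m=\lceil2\ell/(\rho-1)\rceil$. In each $\mathcal C_t$ we choose $m$ paths from $u$ to $w$ and $m$ paths from $w$ to $v$, each with at most $\ell$ edges. We require the interiors of all $2Tm$ paths to be nonempty, pairwise disjoint and free of $u,v,w$.

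The paths can be chosen one at a time. At most $2Tm\ell=O(T\sqrt n)=o(\kappa)$ interior nodes are in use at any stage. Delete them from $\mathcal C_t$, together with whichever of $u,v$ is not an end of the next path. Menger's theorem leaves at least $\kappa/2$ candidate paths with nonempty disjoint interiors. One of them has at most $2n/\kappa$ interior nodes.

Let $A$ be the set of interior nodes of all the paths from $u$ to $w$. Let $\mathcal G^-$ be the union of the complete graphs on $A\cup\{u,w\}$ and on $\mathcal V\setminus(A\cup\{u\})$, and let $\mathcal G^+=\mathcal G^-+uv$, with unit weights. Then $w$ is an articulation point of $\mathcal G^-$, while $\mathcal G^+$ is biconnected.

For each $t$, joining the chosen paths at $w$ gives $m$ edge-disjoint paths from $u$ to $v$ in $\mathcal G^-$. They have at most $2\ell$ edges, all of perturbed weight at least $y^t_{uv}$. By Lemma 4, the two networks have a common reading for every probe. ∎

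Adaptivity, in contrast, removes the dependence on $n$. The upper bound below follows the idea of [5] of numbering the nodes along an arbitrary spanning tree.

**Theorem 4.** *Under Assumption 1, three node probes, the last two chosen after reading the first, locate all articulation points. For large $n$, no adaptive strategy with two node probes decides biconnectivity.*

*Proof.* Use the probe of any order to obtain a spanning tree. Renumber the nodes along this tree so that every $v\ge2$ has a smaller neighbor, and let $p(v)<v$ be its smallest neighbor in $\mathcal G$. Now use the probes of the orders $1,\dots,n$ and $n,\dots,1$. Let $\mathcal H$ be the union of their two trees.

Fix a node $w$ and an edge $uv$ of $\mathcal G-w$ with $u<v$. If $w<u$, Lemma 3a) for the decreasing order joins $u$ to $v$ in $\mathcal H-w$. If $u<w$, then $p(v)\le u<w$. By Lemma 3b) for the increasing order, iterating $p$ leads from both $u$ and $v$ to node 1 within $\mathcal H-w$. Thus $\mathcal H-w$ and $\mathcal G-w$ have the same components.

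For the lower bound, let $x$ be the first probe and let $s$ be as in Corollary 1. Divide the $3(s+1)$ nodes with the smallest values of $x$ into sets $B_1,B_2,B_3$ of equal size. Let $w_1,w_2,w_3$ be the next three nodes, and let $Z$ be the set of these $3s+6$ nodes. Divide the other nodes into sets $D_0,\dots,D_3$, each of size at least $m=\lfloor(n-|Z|)/4\rfloor$.

Form $\mathcal G_0$ by joining $D_0$ completely to $\{w_1,w_2,w_3\}$, and $D_i$ completely to $B_i\cup\{w_i\}$ for $i=1,2,3$. All weights in this construction are 1. The only articulation points of $\mathcal G_0$ are the $w_i$, and deleting $w_i$ leaves two components, one of which is $B_i\cup D_i$.

Call a pair in $Z$ *optional* if it meets $B_1\cup B_2\cup B_3$. Write it as $\{b,c\}$ with $b$ in this union and $x_b\le x_c$. In $\mathcal G_0$ there are $m$ edge-disjoint paths from $b$ to $c$ with at most six edges. Each of their edges joins a node of some $D_i$ to one of $b,c,w_1,w_2,w_3$, so it has perturbed weight at least $x_bx_c$. By Lemma 4, adding any set of optional pairs multiplies the eigenvalues by at most $1+6\binom{|Z|}2/m$, which is at most $\rho$ for large $n$. All these networks thus share a first reading. Let $x'$ be the second probe chosen after that reading.

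Let $u$ minimize $x'$ on $Z$; by symmetry, assume $u\in B_1\cup\{w_1\}$. Let $v$ minimize $x'$ on $B_2\cup B_3$; assume $v\in B_2$. Obtain $\mathcal G^-$ from $\mathcal G_0$ by adding all optional pairs except those that join $B_2$ to $Z\setminus(B_2\cup\{w_2\})$. Then $w_2$ is an articulation point of $\mathcal G^-$, while $\mathcal G^+=\mathcal G^-+uv$ is biconnected.

The network $\mathcal G^-$ contains $s$ edge-disjoint paths $u,i,w_2,j,v$ with $i\in B_3$ and $j\in B_2\setminus\{v\}$. Since $x'_i,x'_j\ge x'_v$ and $u$ minimizes $x'$ on $Z$, their edges have perturbed weight at least $x'_ux'_v$. By Lemma 4, the two networks share a second reading as well. ∎

### D. Moderate factors

The smallest factor in (1) is $\epsilon^{2^{n-1}}$, far too small for use with a physical estimator in a large team. The next result shows that very small factors are inherent in locating articulation points from few spectra at fixed accuracy.

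**Theorem 5.** *Any strategy that locates all articulation points using link probes with all $y_{ij}\ge\delta$, adaptive or not, needs*

$$\Omega\Big(\frac n{\log n\,\log(n/\delta)}\Big)$$

*probes in the worst case.*

*Proof.* By Lemma 2, all positive eigenvalues lie in $[\alpha\delta/n^2,n]$. Rounding each down to an integer power of $\rho$ gives a valid reading with $J=O(\log(n/\delta))$ possible values. Such a reading is determined by the multiplicities of these values, so $T$ probes have at most $n^{JT}$ outcomes. For $n\ge4$, every set of $\lfloor n/2\rfloor$ nodes is the set of articulation points of some tree. Hence $n^{JT}\ge\binom n{\lfloor n/2\rfloor}$. ∎

*Remark 3.* Take $\epsilon=\alpha/(2\rho^2n^3)$. Lemma 2 gives $\lambda_3(\mathcal L^i(\epsilon))\le n\epsilon$ if $i$ is an articulation point, and $\lambda_3(\mathcal L^i(\epsilon))\ge\alpha/n^2$ otherwise. The $n$ probes of [1] therefore locate all articulation points. By Theorem 5, their number is optimal within a factor $O(\log^2n)$ for inverse-polynomial factors and fixed accuracy.

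For networks of bounded degree, better accuracy can replace small factors. In the next theorem $\rho$ depends on $n$. We have not optimized the exponents.

**Theorem 6.** *Let $n$ be large, let $\Delta\ge1$, and let $\rho=1+n^{-20}$. There is a random list of $O(\Delta^2\log n)$ node probes, with all $x_i\ge n^{-20}$, that has the following property. For each network satisfying Assumption 1 with at most $\Delta$ neighbors per node, the whole edge set is recovered from the readings with probability at least $1-1/n$.*

*Proof.* One trial consists of five probes. Put each node in a set $U$ independently with probability $1/(2\Delta)$. For $i\in U$, draw $\xi_i$ independently and uniformly from $[\frac12,1]$. On $U$, the base probe has $x_i=\xi_i$, and the other four have

$$x_i=\xi_i\big(1-\eta(i/n)^p\big),\qquad p=1,\dots,4,\quad\eta=n^{-10}.$$

Outside $U$, all five have $x_i=n^{-20}$. Let $M,M_1,\dots,M_4$ be the Laplacians obtained by setting $x_i=0$ outside $U$ instead. By Weyl's inequality, the readings give their eigenvalues within $O(n^{-19})$.

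Put $\gamma=\alpha/(24n)$. Retain each index $j\ge2$ whose base reading differs from those of all other indices by at least $2\gamma$. Then $\lambda=\lambda_j(M)$ is at distance at least $\gamma$ from the other eigenvalues, including zero. Let $z$ be its unit eigenvector, and define

$$\pi_i=\frac1\lambda\sum_{l\in U}\xi_i\xi_la_{il}(z_i-z_l)^2\quad(i\in U),\qquad\pi_i=0\quad(i\notin U),$$

where $a_{il}=0$ for non-edges. These numbers are non-negative and sum to 2.

Since $\|M_p-M\|\le2n\eta$, first-order perturbation theory has remainder $O((n\eta)^2/\gamma)$ and gives

$$\lambda_j(M_p)=\lambda-\eta\lambda\sum_i\pi_i(i/n)^p+O(n^{-17}).$$

As $\eta\lambda=\Omega(n^{-11})$, the readings determine these four sums within $O(n^{-6})$. For every pair $u\ne v$ they therefore determine

$$Q_{uv}=\sum_i\pi_i(i-u)^2(i-v)^2$$

within $O(n^{-2})$. Declare $uv$ an edge if this estimate is below $1/2$ for some retained index.

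If $uv$ is not an edge, no edge contributes to both $\pi_u$ and $\pi_v$. Then $\pi_u+\pi_v\le1$, so $Q_{uv}\ge1$. No false edge is ever declared.

If $uv$ is an edge, it forms a component of the subgraph induced by $U$ with probability at least $1/(16\Delta^2)$. In that case $2a_{uv}\xi_u\xi_v$ is an eigenvalue of $M$ with an eigenvector for which $Q_{uv}=0$, and the other eigenvalues do not depend on $\xi_u$. Given all variables except $\xi_u$, this eigenvalue is uniform on an interval of length at least $\alpha/2$. It lies within $3\gamma$ of another eigenvalue with probability at most $12\gamma n/\alpha=1/2$, and otherwise its index is retained.

Each trial thus finds $uv$ with probability at least $1/(32\Delta^2)$. After $\lceil96\Delta^2\ln n\rceil$ independent trials, a given edge is missed with probability at most $n^{-3}$. A union bound completes the proof. ∎

## V. Examples

**Example 1.** For $n=4$, the three orders below are 1-separating. The table lists the exponents of $\epsilon$ read from their probes, with the decoded edges in parentheses. The two networks are the ring with edges $12,23,34,41$ and the path obtained by deleting $41$.

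| Order | Ring | Path |
|---|---|---|
| 2, 3, 4, 1 | 3, 6, 9 (23, 34, 12) | 3, 6, 9 (23, 34, 12) |
| 3, 1, 4, 2 | 5, 6, 9 (34, 41, 23) | 5, 9, 10 (34, 23, 12) |
| 1, 2, 4, 3 | 3, 5, 10 (12, 41, 23) | 3, 10, 12 (12, 23, 34) |

For the ring, the union of the trees is biconnected. For the path, it has the articulation points 2 and 3.

**Example 2.** Let $\rho=2$, so that $s=4$. Corollary 1 and the known values of $h(T)$ [11], [12] give the following limits for fixed lists of node probes.

| Spectra | Sufficient for $n$ up to | Insufficient for $n$ from |
|---|---|---|
| 4 | 12 | 45 |
| 5 | 81 | 122 |
| 6 | 2,646 | 2,695 |
| 7 | 1,422,564 | 1,422,621 |

## VI. Conclusions

We determined how many spectra a biconnectivity check needs when robots perturb their links simultaneously, for weights in a fixed positive interval and readings of fixed relative accuracy. With unrestricted factors chosen in advance, the number is $(1+o(1))\log\log n$ for both node probes and link probes. For node probes, it rises to $\Theta(\log n)$ for any fixed number $k\ge2$ of failures, and adaptivity lowers it to three for one failure.

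Two questions remain open. The first is whether polylogarithmically many spectra suffice for networks of arbitrary degree when both the factors and the errors are inverse-polynomial. The second is whether a bounded number of adaptive node probes can decide 3-connectivity.

## References

[1] M. Zareh, L. Sabattini, and C. Secchi, "Enforcing biconnectivity in multi-robot systems," arXiv:1608.02286, 2016.

[2] M. Zareh, L. Sabattini, and C. Secchi, "Decentralized biconnectivity conditions in multi-robot systems," arXiv:1608.02276, 2016.

[3] M. Franceschelli, A. Gasparri, A. Giua, and C. Seatzu, "Decentralized estimation of Laplacian eigenvalues in multi-agent systems," *Automatica*, vol. 49, 2013.

[4] R. Tarjan, "Depth-first search and linear graph algorithms," *SIAM J. Comput.*, vol. 1, 1972.

[5] R. E. Tarjan and U. Vishkin, "An efficient parallel biconnectivity algorithm," *SIAM J. Comput.*, vol. 14, 1985.

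[6] J. Cheriyan, M.-Y. Kao, and R. Thurimella, "Scan-first search and sparse certificates: an improved parallel algorithm for k-vertex connectivity," *SIAM J. Comput.*, vol. 22, 1993.

[7] S. Guha, A. McGregor, and D. Tench, "Vertex and hyperedge connectivity in dynamic graph streams," *Proc. PODS*, 2015.

[8] S. Assadi and V. Shah, "Tight bounds for vertex connectivity in dynamic streams," arXiv:2211.04685, 2022.

[9] H. Bennett, M. Black, A. Nayyeri, and E. Warton, "Graph inference with effective resistance queries," arXiv:2502.18350, 2025.

[10] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Math. Acad. Sci. Hungar.*, vol. 22, 1971.

[11] S. Hoşten and W. D. Morris, Jr., "The order dimension of the complete graph," *Discrete Math.*, vol. 201, 1999.

[12] S. Felsner and W. T. Trotter, "Posets and planar graphs," *J. Graph Theory*, vol. 49, 2005.

[13] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, 1935.

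[14] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012, ch. 6.

[16] N. Read, "Minimum spanning trees and random resistor networks in d dimensions," arXiv:cond-mat/0504268, 2005.

[17] J. R. Johnson and B. Wickes, "Shattering k-sets with permutations," arXiv:2112.01946, 2021.

[18] Z. Füredi, "On r-cover-free families," *J. Combin. Theory Ser. A*, vol. 73, 1996.
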